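# A Persistent Leader Makes Softmax One-Hot: A Short Proof of Polarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on the value–softmax model $\mathbf V\boldsymbol\sigma(a)$ with logistic loss drives the attention weights to a one-hot vector. The existing proof first shows, with a Lyapunov function for each pair of coordinates, that the whole ordering is preserved. It then integrates a nonlinear differential inequality for the leading value. We give a three-step proof that needs neither. While the leading coordinate has the largest weight, its ratio to every other weight has positive derivative, so it never loses the lead. The one-hot limit follows, and averaging this limit gives the remaining claims. The argument proves the full theorem under a weaker assumption and identifies the constant in its logarithmic rate.

## 1 Introduction

Trained attention heads often put nearly all their weight on one token, even when a spread-out pattern would serve equally well. Varre et al. (2026) explain this preference in a model where a value matrix and a vector of logits are trained together. Their main theorem, for logistic loss, makes three claims. The loss vanishes. The non-leading weights obey an explicit bound in terms of an accumulated gradient $\tau(t)$. Finally, $\tau(t)=\Theta(\log t)$, so attention becomes one-hot.

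These claims single out one coordinate, yet their proof tracks all pairs of coordinates. The proof also obtains the limit from a rate, which takes more work than the limit requires. This suggests a question: *can we follow the leader alone, and read the rate off the limit?*

We show that we can. Our reference for statements and proofs is the manuscript of the same title (Anonymous, n.d.), called *the source* below, and our theorems carry its numbers.

This note makes three contributions:

- We prove the main theorem (Theorem 3.3) directly from the flow equations, with no auxiliary lemma. The complete proof is Appendix A.2.
- The same proof needs only a unique initial maximizer, and sharpens $\Theta(\log t)$ to an asymptotic equality.
- As supplements, unused in that proof, we give short proofs of the two companion theorems and find the exact decay of the non-leading weights.

### 1.1 Related Work

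The argument draws on earlier analyses of softmax dynamics and on standard tools for differential equations.

**Polarization in the value–softmax model.** The only earlier proof of Theorem 3.3 that we know is that of Varre et al. (2026) and the source. Tracking ratios of weights is their idea, and our inequality (5) is a form of the source's Lemma A.4(d). The source applies it after order preservation has been established. Our observation is that the inequality maintains its own hypothesis. Using $\tau$ as a time variable is a standard device, which the source employs for a different model in its Appendix F.2.

**Softmax policy gradient.** With the values frozen, the logit equation is a time change of softmax policy gradient flow for a bandit. Mei et al. (2020) study the discrete iteration through invariant regions. They show that, from a uniform start, the probability of the best action increases at every step. Walton (2020) treats continuous time. Our first step is an invariant-region argument in this spirit, closed by the usual continuity method, with rewards that are themselves learned.

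**Token selection in attention.** Tarzanagh et al. (2023) and Sheen et al. (2024) relate the concentration of attention to max-margin problems. Vashisht & Ramaswamy (2026) reduce joint training on symmetric data to two scalar equations and study how learning rates affect sharpness. Our proofs invoke none of the results cited in this section.

## 2 Problem Setup

**Notation.** Let $p\ge2$, index coordinates by $0,\dots,p-1$, and let $e_0$ be the first basis vector. Softmax is $\boldsymbol\sigma(a)_j=e^{a_j}/Z$, where $Z=\sum_k e^{a_k}$. We write $f\sim g$ when $f/g\to1$.

**The value–softmax model.** The parameters are $\mathbf V\in\mathbb R^{p\times p}$ and $a\in\mathbb R^p$. The attention weights are $s=\boldsymbol\sigma(a)$ and the output is $\beta=\mathbf Vs$. For a target $\beta_*\ne0$, the logistic loss is
$$\mathcal L(\mathbf V,a)=\log(1+e^{-m}),\qquad m=\langle\beta_*,\beta\rangle .$$
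Put
$$u=\mathbf V^\top\beta_*,\qquad b=\|\beta_*\|^2,\qquad \gamma=\frac1{1+e^m},\qquad \tau(t)=\int_0^t\gamma\,\mathrm dh .$$
The margin $m=\langle s,u\rangle$ is a weighted average of the value projections $u_j$.

**Gradient flow.** We have $\mathrm d\mathcal L/\mathrm dm=-\gamma$, $\nabla_{\mathbf V}m=\beta_*s^\top$ and $\partial m/\partial a_j=s_j(u_j-m)$. Gradient flow on $(\mathbf V,a)$ therefore gives $\dot{\mathbf V}=\gamma\beta_*s^\top$ and
$$\dot u_j=\gamma\, b\,s_j,\qquad \dot a_j=\gamma\, s_j(u_j-m).\tag{1}$$
The vector field is smooth, $\|\dot{\mathbf V}\|\le\|\beta_*\|$, and $|\dot a_j|\le2\|u\|_\infty$. Hence the solution exists for all $t\ge0$.

## 3 Polarization from a Persistent Leader

We treat the logistic loss first, and then losses whose gradient coordinates keep their signs.

### 3.1 Logistic loss

Attention starts uniform, and one projection starts ahead of the others.

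**Assumption 3.1.** $a(0)=0$ and $\delta:=\min_{j\ne0}\big(u_0(0)-u_j(0)\big)>0$.

The source assumes $u_0(0)>\dots>u_{p-1}(0)$ and defines $\delta$ as the smallest gap between any two projections. Its assumption implies ours and its $\delta$ is at most ours, so Theorem 3.3 below contains its statement.

**Ordering of the coordinates.** We record the ordering theorem for completeness. The main theorem no longer depends on it.

**Theorem 3.2.** *Suppose $a(0)=0$ and $u_0(0)>\dots>u_{p-1}(0)$. Along (1), for all $t>0$ and $i<j$:*

(a) ***Order preservation.*** *$u_i(t)>u_j(t)$ and $s_i(t)>s_j(t)$.*

(b) ***Repulsion.*** *$\dot u_i(t)-\dot u_j(t)>0$.*

Whenever two logits are tied, the flow separates them in favor of the larger projection. This rules out a crossing (Appendix A.1).

**The one-hot limit.** The following is the main theorem.

**Theorem 3.3.** *Under Assumption 3.1, gradient flow on the logistic loss satisfies:*

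(a) ***Vanishing loss.*** *$\mathcal L(\mathbf V(t),a(t))\to0$ as $t\to\infty$.*

(b) ***Decay of non-leading weights.*** *For every $j\neq0$ and $t\ge0$,*
$$\frac{s_j(t)}{s_0(t)}\le\Big(1+\frac\delta p\,\tau(t)\Big)^{-1}.$$

(c) ***One-hot limit.*** *As $t\to\infty$, $s(t)\to e_0$ and $\tau(t)\sim(\log t)/b$. In particular, $\tau(t)=\Theta(\log t)$.*

While $s_0$ is the largest weight, $u_0$ grows fastest, and this forces every ratio $s_0/s_j$ upward. The lead therefore persists, which gives (b). If $\tau$ were bounded, its derivative $\gamma$ would stay away from zero, so $\tau\to\infty$ and $s\to e_0$. Since $u$ integrates $bs$ against $\tau$, we get $m\sim b\tau$, which gives the remaining claims. Appendix A.2 contains the details.

**Comparison with the earlier proof.** The table lists what each proof needs. Equation and lemma numbers in the middle column are the source's.

| Task | Source | This note |
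|---|---|---|
| Coordinate 0 stays ahead | Theorem 3.2, through the variables $e^{-a_j}$ and a potential for each pair | A by-product of the ratio inequality |
| Ratio inequality | Lemma A.4(c,d) | The same inequality, read directly from the flow |
| $\tau\to\infty$ | A nonlinear differential inequality, integrated and inverted in (21)–(22) | A one-sentence contradiction |
| Loss and growth of $\tau$ | Separate estimates | The single limit $m/\tau\to b$ |

The shorter argument also settles two details. The source's Appendix C.2 derives only the lower bound in $\tau=\Theta(\log t)$, whereas we obtain both. Its bound $m\ge u_0/p$ also needs an adjustment for negative projections, as $u(0)=(1,-1)$ shows at $t=0$. Their signs play no role here.

### 3.2 General losses

For a continuously differentiable loss $\ell(\beta)$, put $g=\nabla\ell(\mathbf Vs)$ and $w=-\mathbf V^\top g$. Gradient flow reads
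$$\dot{\mathbf V}=-gs^\top,\qquad \dot a_j=s_j\big(w_j-\langle s,w\rangle\big).\tag{2}$$

**Theorem 3.4.** *Let $(\mathbf V,a)$ solve (2) on $[0,T]$, with $\mathbf V(0)=0$ and $a_0(0)>\dots>a_{p-1}(0)$. Let $I=\{i:g_i(0)\ne0\}$ be nonempty and put $\epsilon_i=-\operatorname{sign}g_i(0)$. Suppose that, on $[0,T]$, $\epsilon_ig_i\le0$ for $i\in I$ and $g_i=0$ for $i\notin I$. Write $D^i_{jk}=\epsilon_i(\mathbf V_{ij}-\mathbf V_{ik})$. Then:*

(a) ***Order preservation.*** *On $(0,T]$, $a_j>a_k$ and $D^i_{jk}>0$ for all $j<k$ and $i\in I$.*

(b) ***Polarization.*** *For $l\ge1$, the ratio $s_l/s_0$ is nonincreasing on $[0,T]$. For $0<t_0\le t\le T$, with $d_l(t_0)=\min_{i\in I}D^i_{0l}(t_0)>0$,*
$$\frac{s_l(t)}{s_0(t)}\le\left[\frac{s_0(t_0)}{s_l(t_0)}+\frac{d_l(t_0)}p\int_{t_0}^t\|g\|_1\,\mathrm dh\right]^{-1}.$$

The proof in Appendix B keeps the source's signed row gaps $D^i_{jk}$ and replaces its cooperative system by one scalar inequality.

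## 4 Implications for the Rate of Sparsification

Theorem 3.3 bounds the non-leading weights by $O(1/\log t)$, and the source's Lemma C.1 states the refinement $O(1/\log^2t)$. The limits found in our proof give the exact asymptotics.

**Proposition 4.1.** *Under Assumption 3.1, for every $j\neq0$, the projection $u_j(t)$ has a finite limit and*
$$s_j(t)\sim\frac{2\|\beta_*\|^2}{p\,\log^2t}.$$

The initial projections thus select the winning coordinate but do not affect the remaining weights to leading order. The proof is in Appendix A.3.

## 5 Conclusion

The one-hot limit under logistic loss rests on one fact: the leading coordinate widens its lead for as long as it has one. The order of the other coordinates is irrelevant, and the logarithmic rate follows from the limit. Like the original, the argument concerns gradient flow toward a fixed target. It does not address discrete steps or input-dependent targets.

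## AI use statement

An AI assistant developed the proofs and wrote this note. The proofs have not been formally verified.

## References

Anonymous. Gradient flow polarizes softmax outputs towards low-entropy solutions. Manuscript under review for ICLR 2027, n.d.

Jincheng Mei, Chenjun Xiao, Csaba Szepesvári, and Dale Schuurmans. On the global convergence rates of softmax policy gradient methods. In *International Conference on Machine Learning*, 2020.

Heejune Sheen, Siyu Chen, Tianhao Wang, and Harrison H. Zhou. Implicit regularization of gradient flow on one-layer softmax attention. *arXiv:2403.08699*, 2024.

Davoud Ataee Tarzanagh, Yingcong Li, Xuechen Zhang, and Samet Oymak. Max-margin token selection in attention mechanism. *arXiv:2306.13596*, 2023.

Aditya Varre, Mark Rofin, and Nicolas Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. *arXiv:2603.06248*, 2026.

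Rahul Vashisht and Harish G. Ramaswamy. Faster query-key learning sharpens attention in self-attention models. *arXiv:2608.06776*, 2026.

Neil Walton. A short note on soft-max and policy gradients in bandits problems. *arXiv:2007.10297*, 2020.

---

**Organization of the appendix.** Appendix A treats the logistic loss and Appendix B treats general losses. The proof of the main theorem, in A.2, uses only equation (1) and can be read on its own.

## A Logistic Loss

### A.1 Order preservation

*Proof of Theorem 3.2.* Fix $i<j$. Whenever $a_i=a_j$ we have $s_i=s_j$, so (1) gives
$$\dot a_i-\dot a_j=\gamma s_i(u_i-u_j).\tag{3}$$
This applies at $t=0$, so $a_i>a_j$ for small $t>0$. Suppose that equality first recurs at $t_1>0$. On $(0,t_1)$ we have $\dot u_i-\dot u_j=\gamma b(s_i-s_j)>0$, so (3) is positive at $t_1$. This is impossible, because $a_i-a_j$ reaches zero from above. Hence, for all $t>0$, we have $s_i>s_j$, and so $\dot u_i>\dot u_j$ and $u_i>u_j$. ∎

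### A.2 The main theorem

*Proof of Theorem 3.3.*

*Step 1: the leader keeps its lead.* Let $J$ be the set of $T\ge0$ such that $s_0=\max_ks_k$ throughout $[0,T]$. It is a closed interval containing $0$. On $J$ we have $s_0\ge1/p$, and $\dot u_0\ge\dot u_j$ by (1). Thus $u_0-u_j\ge\delta$ for every $j\neq0$, and in particular $u_0\ge m$. Since also $s_0\ge s_j$,
$$\dot a_0-\dot a_j=\gamma\big[s_0(u_0-m)-s_j(u_j-m)\big]\ \ge\ \gamma s_j(u_0-u_j)\ \ge\ \gamma\delta s_j.\tag{4}$$
Multiplying by $s_0/s_j=e^{a_0-a_j}$ gives, on $J$,
$$\frac{\mathrm d}{\mathrm dt}\frac{s_0}{s_j}\ \ge\ \gamma\delta s_0\ \ge\ \frac{\delta}{p}\,\gamma\ >0.\tag{5}$$
At any $T\in J$, each of these ratios is at least $1$ and has positive derivative, so $J$ extends beyond $T$. Hence $J=[0,\infty)$. Integrating (5) from $s_0(0)/s_j(0)=1$ proves (b).

*Step 2: the limit.* If $\tau$ were bounded, then $u$ and $m$ would be bounded because $0\le\dot u_j\le b\dot\tau$, so $\dot\tau=(1+e^m)^{-1}$ would be bounded away from zero, a contradiction. Thus $\tau\to\infty$, and (b) gives $s\to e_0$.

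*Step 3: the loss and the rate.* Since $\dot\tau>0$, we may use $\tau$ as the time variable. Then $\mathrm du/\mathrm d\tau=bs\to be_0$, and averaging gives
$$\frac u\tau\to be_0,\qquad \frac m\tau=\Big\langle s,\frac u\tau\Big\rangle\to b.\tag{6}$$
So $m\to\infty$, which proves (a). Finally, for each $\varepsilon\in(0,b)$, the derivative $\mathrm dt/\mathrm d\tau=1+e^m$ eventually lies between $e^{(b-\varepsilon)\tau}$ and $e^{(b+\varepsilon)\tau}$. Integrating and taking logarithms gives $(\log t)/\tau\to b$, which completes (c). ∎

### A.3 Exact decay of the non-leading weights

*Proof of Proposition 4.1.* Let $j,k$ range over the nonzero indices, and let primes denote $\mathrm d/\mathrm d\tau$. By (6), $m-u_j\sim b\tau$ and $u_0-u_j\sim b\tau$.

We first show that $s_k/s_j\to1$. By (1), $(e^{-a_j})'=(m-u_j)/Z$, so the functions $e^{-a_j}$ are eventually increasing and their derivatives are asymptotically equal. Also by (1), the sum of all $p$ logits stays zero. Hence $pa_0=\sum_j(a_0-a_j)\to\infty$, and $\prod_je^{-a_j}=e^{a_0}\to\infty$. At least one $e^{-a_j}$ therefore tends to infinity. Comparing derivatives shows that all do, and l'Hôpital's rule gives $s_k/s_j=e^{-a_j}/e^{-a_k}\to1$.

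Now use $u_0-m=\sum_ks_k(u_0-u_k)$ in the equality of (4):
$$\Big(\frac{s_0}{s_j}\Big)'=s_0^2\sum_{k\ne0}\frac{s_k}{s_j}(u_0-u_k)+s_0(m-u_j)\ \sim\ (p-1)b\tau+b\tau=pb\tau .$$
Integrating gives $s_j\sim2/(pb\tau^2)$, and $\tau\sim(\log t)/b$ gives the stated rate. Since $u_j'=bs_j$ is integrable in $\tau$, the projection $u_j$ converges. ∎

## B General Losses

*Proof of Theorem 3.4.* The sign condition says that $-g_i=\epsilon_i|g_i|$ for $i\in I$. For $j<k$, equation (2) then gives
$$D^i_{jk}(t)=\int_0^t|g_i|(s_j-s_k)\,\mathrm dh,\qquad w_j-w_k=\sum_{i\in I}|g_i|D^i_{jk},\tag{7}$$
and
$$\dot a_j-\dot a_k=s_k(w_j-w_k)+(s_j-s_k)\big(w_j-\langle s,w\rangle\big).\tag{8}$$

(a) Suppose that $x=a_j-a_k$ has a first zero $t_1\in(0,T]$. On $[0,t_1]$ we have $0\le s_j-s_k=s_j(1-e^{-x})\le x$, and $w_j\ge w_k$ by (7). So (8) gives $\dot x\ge-Cx$, where $C=\max_{[0,T]}|w_j-\langle s,w\rangle|$. Then $x(t_1)\ge x(0)e^{-Ct_1}>0$, a contradiction. Hence $a_j>a_k$ throughout $[0,T]$. By (7) and $g_i(0)\neq0$, each $D^i_{jk}$ is nondecreasing, and positive for $t>0$.

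(b) By (a) and (7), $s_0$ and $w_0$ are the largest coordinates of $s$ and $w$. For $(j,k)=(0,l)$, the last term of (8) is therefore nonnegative. Multiplying by $s_0/s_l$ gives
$$\frac{\mathrm d}{\mathrm dt}\frac{s_0}{s_l}\ \ge\ s_0(w_0-w_l)\ \ge\ \frac1p\sum_{i\in I}|g_i|D^i_{0l}\ \ge\ 0 .$$
On $[t_0,T]$ the sum is at least $d_l(t_0)\|g\|_1$. Integrating from $t_0$ to $t$ proves the bound. ∎
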